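# The Exact Roll Error Bound for Tracking-in-the-Loop Control of the Out-of-View Chain of Surgical Manipulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cable-driven Remote Center of Motion (RCM) manipulators report inaccurate joint values, and an endoscope cannot see the joints outside the patient. Joglekar, Liu, Richter and Yip showed that a resolved-rate controller for these joints is stable when the roll reading error is below a bound set by the joint limits, 75° for the da Vinci Research Kit. Their analysis neglects yaw-roll coupling and error drift. We determine the exact bound for the same controller, in continuous time and with exact tool tracking. For motions that stay within the joint limits, it is 90°, for any limits that exclude the kinematic singularities. Below 90°, the pose error decays exponentially, up to a term controlled by the rates of change of the errors and the goal. No coupling is neglected. At constant errors of 90° or more, a misaligned shaft never converges. For constant errors and a fixed goal, we also find the exact bound when yaw, pitch and insertion saturate at their limits, remove the roll bound by storing one measured angle, and give an exact local stability criterion for the full chain with a two-joint wrist.

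## I. INTRODUCTION

Autonomous surgical subtasks depend on a low-level controller that brings the tool to a commanded pose. On a cable-driven RCM manipulator, this controller must work with biased joint readings. Visual tracking recovers the pose of the visible part of the tool, but the Jacobian of the four hidden joints is still evaluated at the wrong configuration. It is therefore important to know which reading errors the feedback loop tolerates.

Joglekar, Liu, Richter and Yip [1] gave the first answer. They proved stability of a resolved-rate law under three assumptions: yaw motion has a negligible effect on roll, the reading errors have negligible drift, and the roll error is below a threshold. This threshold is 75° for the da Vinci Research Kit (dVRK), and it tends to zero as the pitch range approaches ±90°. Their condition makes the Euclidean error decrease at every instant, which is more than stability requires.

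We replace the Euclidean error with an energy adapted to the erroneous chain. In the continuous-time kinematic model with exact tracking, this gives the following contributions:

- A proof that the exact roll error bound is 90° for motions within the joint limits. It keeps the yaw-roll coupling and bounds the effect of drifting errors and moving goals.
- The exact bound when the first three joints saturate, for constant errors, free roll, and a fixed interior goal less than 180° from both yaw limits. It can be below 75°.
- A one-time correction that gives exponential convergence to a fixed goal, within the joint limits, for every constant roll error.
- Stability results for the bilevel controller of [1] with a two-joint wrist, constant errors and a fixed goal. These are exponential convergence within the joint limits for short wrists, and an exact local criterion for every wrist length.

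## II. RELATED WORKS

Reading errors can be reduced by calibration [2], [3]. They can also be absorbed into a visually tracked "lumped" transform [4], which corrects the tool pose without separating the hidden joint errors. More recent work compensates for imperfect kinematics by visuomotor learning [5] or compares RCM servoing schemes in simulation [6]. To our knowledge, [1] remains the strongest stability result for lumped error control. We use its model, its Jacobian factorization and both of its resolved-rate controllers.

Robustness to a wrong Jacobian is a classical subject outside surgery [7]–[9], and a 90° margin for a misoriented camera is familiar from planar visual servoing [7]. For a pure rotation error, the Euclidean error is already a Lyapunov function. In the RCM chain, the rotation is combined with an unequal scaling that depends on the configuration, and that argument stops at the threshold of [1].

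Our construction uses an idea from Duff's theory of rotated vector fields [10]: the closed orbits of one member of a rotated family are crossed in one direction by the other members. We find an explicit first integral of the yaw-pitch dynamics at a roll error of 90° and use it as a Lyapunov function for all smaller errors. Our one-time correction is a one-parameter form of online Jacobian estimation [11].

## III. BACKGROUND

### A. The Out-of-View Chain

The hidden joints are yaw $q_1$, pitch $q_2$, insertion $q_3$ and roll $q_4$. Their readings are $\tilde{\mathbf q}=\mathbf q-\mathbf e$, and a tilde on a matrix means that it is evaluated at the readings. In a fixed frame at the RCM, link 4 has orientation, shaft direction and position

$$\mathbf R=\mathbf R_x(q_1)\mathbf R_y(q_2)\mathbf R_z(q_4),\qquad \mathbf z=\mathbf R\hat{\mathbf z},\qquad \mathbf p=q_3\mathbf z. \tag{1}$$

As in [1], the body Jacobian factors as $\mathbf{DQWS}$. Here $\mathbf Q=\operatorname{diag}(\mathbf Q_2,1,1)$ and $\mathbf W=\operatorname{diag}(\mathbf W_2,1,1)$, with

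$$\mathbf Q_2=\begin{bmatrix}-\sin q_4&\cos q_4\\-\cos q_4&-\sin q_4\end{bmatrix},\qquad \mathbf W_2=\begin{bmatrix}q_3\cos q_2&0\\0&q_3\end{bmatrix}. \tag{2}$$

The matrix $\mathbf S$ adds $\sin q_2$ times the first coordinate to the fourth. The matrix $\mathbf D$ maps $\mathbf v\in\mathbb R^4$ to the twist $(v_1,v_2,v_3,-v_2/q_3,v_1/q_3,v_4)$. We consider joint limits

$$|q_2|\le Y<\pi/2,\qquad 0<r_-\le q_3\le r_+ . \tag{3}$$

### B. Resolved-Rate Control

Stars mark quantities at the goal configuration $\mathbf q^*$. Let $\Delta\mathbf p=\mathbf p-\mathbf p^*$. Let $\Delta\mathbf w$ be the axis-angle vector of $\mathbf R\mathbf R^{*\top}$, with length $\varphi\in[0,\pi]$ and either sign when $\varphi=\pi$. The controller of [1], with gain $\alpha>0$, commands

$$\mathbf u=-\alpha(\tilde{\mathbf Q}\tilde{\mathbf W})^{-1}\begin{bmatrix}\mathbf R^\top\Delta\mathbf p\\ \mathbf z^\top\Delta\mathbf w\end{bmatrix}. \tag{4}$$

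The error vector is expressed in the link 4 frame, so tracking supplies it without knowledge of the base-to-camera transform.

Write $k=\cos q_2/\cos\tilde q_2$ and $\rho=q_3/\tilde q_3$. The positive definiteness test in [1] is equivalent to $\cos e_4>|k-1|/(k+1)$. Since $k$ ranges over $[\cos Y,1/\cos Y]$, the resulting threshold is

$$\tau_0=\arccos\frac{1-\cos Y}{1+\cos Y}. \tag{5}$$

## IV. METHODS

We work under two assumptions, which are discussed in Appendix E.

- **Assumption A:** Tracking is exact and the motors follow the command, so that $\dot{\tilde{\mathbf q}}=\mathbf u$ and $\dot{\mathbf q}=\mathbf u+\dot{\mathbf e}$. The signals $\mathbf q,\mathbf e,\mathbf q^*$ are locally absolutely continuous, and differential relations hold almost everywhere.
- **Assumption B:** The configurations $\mathbf q$ and $\mathbf q^*$, and their readings $\mathbf q-\mathbf e$ and $\mathbf q^*-\mathbf e$, satisfy (3) on the time interval considered.

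We fix a unit of length. Unless stated otherwise, $c$, $C$ and $\lambda$ are positive constants that depend only on the joint limits. The values of $c$ and $C$ may change from line to line.

### A. Out-of-View Chain Control

Put $x=q_1-q_1^*$, $y=q_2$ and $y^*=q_2^*$. Let $\theta\in[0,\pi]$ be the angle between $\mathbf z$ and $\mathbf z^*$. Our energy is

$$H=\mu(y)\cos y^*\,(1-\cos x)+\int_{y^*}^{y}\mu(s)\kappa(s)\sin(s-y^*)\,ds, \tag{6}$$

where

$$\kappa(s)=\frac1{\cos(s-e_2)},\qquad \mu(y)=\exp\Big(-\int_{y^*}^{y}\kappa(s)\sin s\,ds\Big).$$

The energy depends on the unknown error $e_2$, but only the analysis uses it. It is comparable to $\theta^2$. For constant errors and a fixed goal, it obeys the exact identity

$$\dot H=-\frac{\alpha q_3^*}{\tilde q_3}\,\mu(y)\kappa(y)\,\cos e_4\,\sin^2\theta. \tag{7}$$

The sign of $\dot H$ is thus decided by $\cos e_4$. To state the main result, let $E=\|\Delta\mathbf p\|+\varphi$ be the full pose error of link 4.

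**Claim 1 (exact bound).** *Consider the law (4) under Assumptions A and B.*

*(a) Suppose $|e_4(t)|\le\tau<\pi/2$ for all $t$, and set $\nu=\lambda\alpha\cos\tau$. Then*

$$E(t)\le C\,\mathrm e^{-\nu t}E(0)+C\int_0^t\mathrm e^{-\nu(t-s)}\big(\|\dot{\mathbf e}\|+\|\dot{\mathbf q}^*\|\big)\,ds. \tag{8}$$

*The same inequality holds with $\|\Delta\mathbf p\|$, $\dot{\mathbf e}_{1:3}$ and $\dot{\mathbf q}^*_{1:3}$ in place of $E$, $\dot{\mathbf e}$ and $\dot{\mathbf q}^*$.*

*(b) If in addition the goal is fixed and $\|\dot{\mathbf e}\|\le c\cos\tau\,\|\mathbf u\|$, then $E(t)\le C\mathrm e^{-\nu t/2}E(0)$.*

*(c) If the errors and goal are constant and $\cos e_4\le0$, then $\theta(t)\ge c\,\theta(0)$. Hence no motion with $\theta(0)>0$ converges to the goal.*

Part (a) places no smallness condition on the initial error or on the drift. If $\mathbf e_{1:3}$ and the goal are constant, the position converges exponentially however fast the roll error varies inside $[-\tau,\tau]$. This includes roll backlash. Part (b) covers errors that change only when the motors move, such as hysteresis of small slope.

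Assumption B does not describe what happens when a joint reaches its limit. For that case, fix the errors and the goal. Confine $q_i$ to an interval $[l_i,h_i]$ for $i=1,2,3$, chosen so that both true and read values satisfy (3). Replace $u_i$ by zero whenever $q_i$ is at an endpoint and $u_i$ points outward. Roll remains free.

Suppose the goal is interior to this box and $X=\max\{h_1-q_1^*,\,q_1^*-l_1\}<\pi$. Define $\beta\in(0,\pi/2]$ by

$$\cot\beta=\max\Big\{0,\ \frac{\cos h_2\tan y^*-\sin h_2\cos X}{\sin X},\ \frac{\sin l_2\cos X-\cos l_2\tan y^*}{\sin X}\Big\}. \tag{9}$$

**Claim 2 (saturated joints).** *In this setting, if $|e_4|<\beta$, then $E$ decays exponentially from every initial configuration in the box. The constants may depend on the box, the goal and $e_4$. Conversely, for every magnitude in $[\beta,\pi/2]$, there are a roll error of that magnitude and a motion that does not converge.*

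A small change to the controller removes the bound in Claim 1. Identify $\mathbb R^2$ with $\mathbb C$, run (4) for any time $T>0$, and compute

$$U=\tilde{\mathbf W}_2\mathbf u_{1:2},\qquad Z=\tilde{\mathbf Q}_2^\top(\mathbf R^\top\dot{\mathbf p})_{1:2},\qquad \hat e=\arg\int_0^T U\overline Z\,dt, \tag{10}$$

with $\arg0=0$. This uses only the readings and the motion tracked by a stationary camera. After time $T$, evaluate $\tilde{\mathbf Q}$ at $\tilde q_4+\hat e$.

**Claim 3 (no roll bound).** *Under Assumptions A and B, with constant errors and a fixed goal, the corrected controller satisfies $E(t)\le C\mathrm e^{C\alpha T-c\alpha t}E(0)$ for every value of $e_4$.*

### B. Full Chain Control

We now attach a two-joint wrist of length $\ell\ge0$, as on a needle driver. The end-effector frame lies on the last wrist axis:

$$\mathbf R_n=\mathbf R\,\mathbf R_x(q_5)\mathbf R_y(q_6),\qquad \mathbf p_n=\mathbf p+\ell\,\mathbf R\,\mathbf R_x(q_5)\hat{\mathbf z}. \tag{11}$$

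The zero of $q_4$ is chosen so that the first wrist axis is $\hat{\mathbf x}$. The wrist angles are visible and known. We add $|q_5|,|q_5^*|\le Y_5<\pi/2$ to the joint limits.

Let $\mathbf v_n\in\mathbb R^6$ be the position and axis-angle error of the end effector in its own frame, and let $\varphi_n$ be its orientation error angle. The bilevel controller of [1] solves

$$[\mathbf{Ad}]\tilde{\mathbf D}\hat{\mathbf v}+\mathbf J_{\rm w}\hat{\mathbf r}=\mathbf v_n \tag{12}$$

by least squares. Here $[\mathbf{Ad}]$ transports twists from link 4 to the end effector, and $\mathbf J_{\rm w}$ is the wrist Jacobian. The commands are $\mathbf u_{1:4}=-\alpha(\tilde{\mathbf Q}\tilde{\mathbf W})^{-1}\hat{\mathbf v}$ and $\mathbf u_{5:6}=-\alpha\hat{\mathbf r}$. In [1], the stability of this combined loop is supported by experiments.

**Claim 4 (full chain).** *Consider the bilevel controller under Assumptions A and B, with constant errors and a fixed goal.*

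*(a) If $|e_4|\le\tau<\pi/2$ and $\ell\le c\cos\tau$, then $\|\mathbf v_n(t)\|\le C\mathrm e^{-\nu t/2}\|\mathbf v_n(0)\|$, with $\nu$ as in Claim 1.*

*(b) For any $\ell\ge0$, put $\Gamma(r)=1+\ell/(r\cos q_5)$ and $\gamma=\Gamma(q_3)/\Gamma(\tilde q_3)$. An interior goal is locally exponentially stable if and only if, at the goal,*

$$\cos e_4>\frac{k-1}{k+1}\cdot\frac{\gamma-1}{\gamma+1}\,\cos(q_4+\tilde q_4). \tag{13}$$

*This holds for every wrist length whenever $\cos e_4>\dfrac{r_+-r_-}{r_++r_-}\cos\tau_0$.*

A spherical wrist ($\ell=0$) therefore keeps the full 90° bound. For $\ell>0$, the right side of (13) can be positive, so some restriction on $\ell$ in part (a) is necessary.

## V. CASE STUDY & RESULTS

We evaluate the formulas above for dVRK-like limits. We report no new experiments.

### A. Error Bounds

Table I compares (5) with Claim 1. Its first column reproduces the 75° bound of [1].

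**TABLE I. Roll error bounds for motions within the joint limits**

| Pitch limit $Y$ | 53° | 70° | 80° | → 90° |
|---|---|---|---|---|
| Bound (5), from [1] | 75.6° | 60.6° | 45.2° | → 0° |
| Exact bound | 90° | 90° | 90° | 90° |

For saturation, take yaw limits of ±90°, pitch limits of ±53° and $\mathbf e_{1:3}=\mathbf 0$. A centered goal has $\beta=90^\circ$. The goal $q_1^*=q_2^*=30^\circ$ has $\beta\approx49.2^\circ$, and with $e_4=-60^\circ$ the shaft stays trapped at $(q_1,q_2)=(-90^\circ,53^\circ)$. Thus the requirement that the motion stay within the limits cannot be dropped from either the 75° or the 90° bound.

For the full chain with $Y=53^\circ$ and $r_+\le5r_-$, Claim 4(b) guarantees local exponential stability for $|e_4|\le80^\circ$, at every wrist length.

### B. Relation to Earlier Simulations

The out-of-view simulations in [1] have a median final position error of 1.0 mm at a roll error of 75°, and 72.1 mm at 90°. These medians agree with Claim 1. Some runs fail before 90°, which can result from a finite time step.

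Indeed, at the goal the linearized yaw-pitch dynamics have trace $-\alpha\rho(1+k)\cos e_4$ and determinant $\alpha^2\rho^2k$. An Euler step of length $\Delta t$ has determinant greater than one, and is unstable, when

$$\cos e_4<\alpha\Delta t\,\rho k/(1+k).$$

For $\alpha\Delta t=1/6$, $\rho=3$ and $k=1$, this happens above 75.5°. We have not checked whether this accounts for the individual failures in [1].

## VI. DISCUSSION & CONCLUSION

Within the joint limits and in continuous time, constant pitch and insertion errors do not reduce the roll error that the out-of-view controller tolerates. The bound is exactly 90°. Saturation, a wrist offset and a finite time step can each lower it, and we have given a formula for each effect.

Our results do not model tracking noise or delay. We have also not evaluated the constants $c$ in Claims 1(b) and 4(a). In particular, we do not assert that Claim 4(a) covers a given commercial tool. The local criterion (13) is explicit and has no restriction on wrist length. A global sampled-data version of (7) would be a useful next step.

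## APPENDIX

### A. Proof of Out-of-View Control Stability

**Closed loop.** By (1), $\mathbf z=(\sin y,-\cos y\sin q_1,\cos y\cos q_1)$. The vectors $\mathbf n_1=\partial_{q_1}\mathbf z/\cos y$, $\mathbf n_2=\partial_y\mathbf z$ and $\mathbf z$ are orthonormal. The columns of $\mathbf Q_2$ are the transverse link 4 coordinates of $\mathbf n_1$ and $\mathbf n_2$. Set

$$a=\mathbf n_1^\top\mathbf z^*=-\cos y^*\sin x,\qquad b=\mathbf n_2^\top\mathbf z^*=\cos y\sin y^*-\sin y\cos y^*\cos x,$$

and $\zeta=q_3-q_3^*\cos\theta$. Then $a^2+b^2=\sin^2\theta$ and $\Delta\mathbf p=-q_3^*(a\mathbf n_1+b\mathbf n_2)+\zeta\mathbf z$. Consequently,

$$\|\Delta\mathbf p\|^2=\zeta^2+q_3^{*2}\sin^2\theta=(q_3-q_3^*)^2+2q_3q_3^*(1-\cos\theta), \tag{14}$$

and so $\theta\le C\|\Delta\mathbf p\|$.

The matrix $\tilde{\mathbf Q}_2^\top\mathbf Q_2$ is the rotation by $-e_4$. With $\sigma=\alpha q_3^*/\tilde q_3$, the first three commands in (4) are therefore

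$$u_1=\sigma\kappa(y)a',\qquad u_2=\sigma b',\qquad u_3=-\alpha\zeta, \tag{15}$$

where $a'=a\cos e_4+b\sin e_4$ and $b'=b\cos e_4-a\sin e_4$. In particular,

$$aa'+bb'=\cos e_4\sin^2\theta,\qquad |u_1|+|u_2|\le C\alpha\sin\theta. \tag{16}$$

**Lemma 1.** *Under Assumption B,*

$$\partial_xH=-\mu(y)a,\qquad \partial_yH=-\mu(y)\kappa(y)b,\qquad c\theta^2\le H\le C\theta^2. \tag{17}$$

*The partial derivatives of $H$ in $x,y,y^*,e_2$ are all bounded in magnitude by $C\theta$.*

**Proof:** The first identity is immediate. Since $d\mu/dy=-\mu\kappa\sin y$,

$$\partial_yH=\mu\kappa\big[\sin(y-y^*)-\sin y\cos y^*(1-\cos x)\big]=-\mu\kappa b.$$

For $s$ between $y^*$ and $y$, we have $|s-e_2|\le Y$. Hence $\kappa(s)$ and $\mu(s)$ lie between positive constants. Also, $\sin(s-y^*)$ has the sign of $y-y^*$, because $|y-y^*|<\pi$. The integral in (6) thus lies between constant multiples of $1-\cos(y-y^*)$. The bounds on $H$ follow from

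$$1-\cos\theta=1-\cos(y-y^*)+\cos y\cos y^*(1-\cos x).$$

By periodicity we may take $|x|\le\pi$, and this identity then gives $|x|+|y-y^*|\le C\theta$. All first partial derivatives of $H$ vanish at $(x,y)=(0,y^*)$. Its second derivatives are bounded on the compact set allowed by Assumption B. The mean value theorem gives the last assertion. ∎

Combining (15)–(17) proves (7).

We will use the following comparison several times. Let $0<\nu\le\alpha/2$, let $d\ge0$, and let $N\ge0$ solve $\dot N=-\nu N+d$. For any $K>0$,

$$\dot f\le-\alpha f+K(\alpha N+d)\quad\Longrightarrow\quad f(t)\le\mathrm e^{-\alpha t}f(0)+2KN(t). \tag{18}$$

This holds because the derivative of $f-2KN$ is at most $-\alpha(f-2KN)$.

**Lemma 2.** *Suppose Assumption B holds, $|e_4|\le\tau<\pi/2$, and $\dot{\mathbf q}_{1:3}$ equals the command (15) plus a locally integrable disturbance $\boldsymbol\delta$. Let $d\ge\|\boldsymbol\delta\|+|\dot e_2|+\|\dot{\mathbf q}^*_{1:3}\|$ be locally integrable. For a suitable $\lambda\le1/2$ and $\nu=\lambda\alpha\cos\tau$,*

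$$\|\Delta\mathbf p(t)\|\le CN(t),\qquad N(t)=\mathrm e^{-\nu t}\|\Delta\mathbf p(0)\|+\int_0^t\mathrm e^{-\nu(t-s)}d(s)\,ds.$$

**Proof:** The energy does not depend on $e_1$, $e_3$ or $e_4$. Lemma 1 and (16) give

$$\dot H\le-c_1\alpha\cos\tau\sin^2\theta+C\theta d.$$

Since $\dot{\mathbf p}=q_3\cos y\,\dot q_1\mathbf n_1+q_3\dot q_2\mathbf n_2+\dot q_3\mathbf z$, we also have

$$\tfrac{d}{dt}\tfrac12\|\Delta\mathbf p\|^2\le-\alpha\zeta^2+C_1\alpha\sin^2\theta+C\|\Delta\mathbf p\|d.$$

Here $c_1,C_1>0$ depend only on the limits. Set

$$\varepsilon=\frac{c_1\cos\tau}{2C_1},\qquad V=H+\frac\varepsilon2\|\Delta\mathbf p\|^2.$$

Then $\theta+\varepsilon\|\Delta\mathbf p\|\le C\sqrt V$. By (14), $V\le C\|\Delta\mathbf p\|^2\le C(\zeta^2+\sin^2\theta)$. For $\lambda$ small enough, it follows that

$$\dot V\le-c\alpha\cos\tau\,(\zeta^2+\sin^2\theta)+C\sqrt V d\le-2\nu V+C\sqrt V d.$$

Integration gives $\sqrt V\le CN$, and hence $\theta\le CN$. Finally,

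$$\tfrac{d}{dt}(q_3-q_3^*)=-\alpha(q_3-q_3^*)-\alpha q_3^*(1-\cos\theta)+\delta_3-\dot q_3^*.$$

Applying (18) to $f=|q_3-q_3^*|$ gives $f\le CN$. Equation (14) finishes the proof. ∎

**Lemma 3.** *Let $\mathbf R(t)$ and $\mathbf R^*(t)$ be absolutely continuous rotations with spatial angular velocities $\boldsymbol\omega$ and $\boldsymbol\omega^*$. Then $\varphi\dot\varphi=\Delta\mathbf w^\top(\boldsymbol\omega-\boldsymbol\omega^*)$ almost everywhere.*

**Proof:** The angle $\varphi$ is the geodesic distance on $SO(3)$, so it is absolutely continuous. Lift $\mathbf R\mathbf R^{*\top}$ continuously to a unit quaternion $(o_0,\mathbf o)$. The rotation fixes $\mathbf o$, so $\dot o_0=-\frac12\mathbf o^\top(\boldsymbol\omega-\boldsymbol\omega^*)$.

For $0<\varphi<\pi$, differentiate $\varphi=2\arccos|o_0|$. For $\varphi=0$, both sides vanish. An absolutely continuous function has zero derivative almost everywhere on a level set, so $\dot\varphi=\dot o_0=0$ almost everywhere on $\{\varphi=\pi\}$. There $\Delta\mathbf w=\pm\pi\mathbf o$, and both sides vanish again. ∎

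**Proof of Claim 1:** Lemma 2 with $\boldsymbol\delta=\dot{\mathbf e}_{1:3}$ gives the position estimate in (a).

For the orientation, let $\mathbf w=\mathbf R^\top\Delta\mathbf w$. The exact body angular velocity, including the term $\dot q_1\sin q_2$ from $\mathbf S$, differs from $-\alpha w_3\hat{\mathbf z}$ by at most $|\dot q_1|+|\dot q_2|+|\dot e_4|$. For $\varphi>0$, Rodrigues' formula gives

$$\|\mathbf z-\mathbf z^*\|=2\sin(\varphi/2)\,\|\mathbf w_{1:2}\|/\varphi .$$

Thus $\|\mathbf w_{1:2}\|\le\pi\theta/2$, and $w_3^2\ge\varphi^2-\pi\varphi\theta/2$. Lemma 3 and (16) now yield

$$\dot\varphi\le-\alpha\varphi+C\big(\alpha\theta+\|\dot{\mathbf e}\|+\|\dot{\mathbf q}^*\|\big). \tag{19}$$

This also holds almost everywhere on $\{\varphi=0\}$, where $\dot\varphi=0$. Lemma 2 and (18), with $d=2\|\dot{\mathbf e}\|+\|\dot{\mathbf q}^*\|$, give (8).

For (b), Grönwall's inequality applied to $\mathrm e^{\nu t}E$ shows that

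$$E(t)\le C\mathrm e^{-\nu t}E(0)+K\!\int_0^t\mathrm e^{-\nu(t-s)}E\,ds\quad\Longrightarrow\quad E(t)\le C\mathrm e^{-(\nu-K)t}E(0). \tag{20}$$

Since $\|\mathbf u\|\le C\alpha E$, inequality (8) has this form with $K\le\nu/2$ when the constant $c$ in (b) is small enough.

For (c), identity (7) makes $H$ nondecreasing. The conclusion follows from (17). ∎

### B. Proof of the Bound under Saturation

**Proof of Claim 2:** We first show that

$$b\le|a|\cot\beta\ \text{ when }y=h_2,\qquad -b\le|a|\cot\beta\ \text{ when }y=l_2. \tag{21}$$

On the upper edge, $b=\cos y^*(A-B\cos x)$, where $A=\cos h_2\tan y^*$ and $B=\sin h_2$. We have $A<B$ because $y^*<h_2$. If $A\le-B$, then $b\le0$ for all $x$. Otherwise $|A|<B$. In that case $b<0$ at $x=0$, and

$$\frac{d}{ds}\,\frac{A-B\cos s}{\sin s}=\frac{B-A\cos s}{\sin^2s}>0\qquad(0<s<\pi).$$

So $b/|a|$ is largest at $|x|=X$, where it is the second entry in (9). Reversing the sign of the pitch gives the lower edge.

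*Sufficiency.* Let $|e_4|<\beta$. Put $\chi_i=0$ when joint $i$ is blocked and $\chi_i=1$ otherwise. Then

$$\dot H=-\sigma\mu\kappa\,(\chi_1aa'+\chi_2bb').$$

Set $c_\beta=\sin\beta\,\sin(\beta-|e_4|)$, so that $0<c_\beta\le\cos e_4$.

If yaw is blocked, $a'$ has the sign of $x$. Since $0<|x|<\pi$, $a$ has the opposite sign. Hence $aa'<0$, and (16) gives $bb'\ge c_\beta\sin^2\theta$.

If pitch is blocked and $bb'\le0$, then (16) gives $aa'\ge c_\beta\sin^2\theta$. If pitch is blocked and $bb'>0$, then $b$ points outward, so (21) gives $|b|\le|a|\cot\beta$. It follows that $a^2\ge\sin^2\beta\sin^2\theta$, and

$$aa'\ge a^2\big(\cos e_4-|\sin e_4|\cot\beta\big)\ge c_\beta\sin^2\theta.$$

The signs of $aa'$ show that the two joints are never blocked together. In every case, therefore, $\dot H\le-\sigma\mu\kappa c_\beta\sin^2\theta$. Because $X<\pi$, the angle $\theta$ is bounded away from $\pi$ on the box. Thus $\sin^2\theta$ dominates a positive multiple of $H$, and $\theta$ decays exponentially.

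Blocking insertion only suppresses motion away from $q_3^*$. Hence $f=|q_3-q_3^*|$ still satisfies $\dot f\le-\alpha f+C\alpha\theta$. Inequality (19) also remains valid, since $|\dot q_i|\le|u_i|$. By (18), $E$ decays exponentially.

*Necessity.* Suppose $\beta<\pi/2$. At the corner that attains the maximum in (9), $b$ points outward and $|b|=|a|\cot\beta>0$. Given $\psi\in[\beta,\pi/2]$, take $e_4=-\psi\operatorname{sign}(ab)$. Then

$$aa'=a^2(\cos\psi-\cot\beta\sin\psi)\le0,\qquad bb'=b^2\cos\psi+|ab|\sin\psi>0.$$

The pitch command points outward, and the yaw command is zero or points outward. The shaft remains at the corner.

If $\beta=\pi/2$, take $e_4=\pi/2$ and a small $H(0)>0$. By (7), $H$ is conserved. The shaft then reaches neither the yaw and pitch limits nor the goal. ∎

### C. Proof of the Roll Correction

**Proof of Claim 3:** Write $U=U_1+\mathrm iU_2$. Since $(\mathbf R^\top\dot{\mathbf p})_{1:2}=\mathbf Q_2\mathbf W_2\mathbf u_{1:2}$, we have $Z=\rho\,\mathrm e^{-\mathrm ie_4}(kU_1+\mathrm iU_2)$. Therefore

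$$U\overline Z=\rho\,\mathrm e^{\mathrm ie_4}\big[kU_1^2+U_2^2+\mathrm i(k-1)U_1U_2\big].$$

By (5),

$$|(k-1)U_1U_2|\le\frac{|k-1|}{2\sqrt k}(kU_1^2+U_2^2)\le\cot\tau_0\,(kU_1^2+U_2^2).$$

Integration preserves this bound. Unless $U$ vanishes throughout $[0,T]$, the integral in (10) is nonzero, and $e_4-\hat e$ has magnitude at most $\pi/2-\tau_0$ modulo $2\pi$. Claim 1(a) then applies from time $T$.

If $U$ vanishes throughout, then $a=b=0$. Yaw and pitch never move, and the motion is the same as for $e_4=0$. Claim 1(a) applies in this case too.

On $[0,T]$, we have $|\dot E|\le C\|\mathbf u\|\le C\alpha E$. Hence $E$ grows by at most a factor $\mathrm e^{C\alpha T}$ before the correction. ∎

### D. Proof of Full Chain Stability

**Proof of Claim 4:** Put $\mathbf m=\mathbf R_x(q_5)\hat{\mathbf y}$ and $\mathbf n=\mathbf R_x(q_5)\hat{\mathbf z}$. Let $\mathbf P$ and $\boldsymbol\Omega$ be the linear and angular parts of $\mathbf v_n$, written in link 4 axes. Equation (12) reads

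$$\boldsymbol\Omega=(-\hat v_2/\tilde q_3,\ \hat v_1/\tilde q_3,\ \hat v_4)+\hat r_1\hat{\mathbf x}+\hat r_2\mathbf m,\qquad \mathbf P=\hat{\mathbf v}_{1:3}+\ell(\boldsymbol\Omega-\hat r_2\mathbf m)\times\mathbf n.$$

The second angular component gives $\hat r_2=(\Omega_2-\hat v_1/\tilde q_3)/\cos q_5$. Using $\mathbf m\times\mathbf n=\hat{\mathbf x}$, we obtain

$$\operatorname{diag}\big(\Gamma(\tilde q_3),1,1\big)\,\hat{\mathbf v}_{1:3}=\mathbf P-\ell\,\boldsymbol\Omega\times\mathbf n+\frac{\ell\,\Omega_2}{\cos q_5}\hat{\mathbf x}. \tag{22}$$

This determines $\hat{\mathbf v}_{1:3}$, and the angular equation determines the other unknowns. So (12) always has a unique exact solution.

*Part (a).* Let $F=\|\Delta\mathbf p\|+\varphi_n$, where $\Delta\mathbf p$ is still the position error of link 4. We may assume $\ell\le1$. The vector $\mathbf g=\mathbf R\mathbf m=\mathbf R_n\hat{\mathbf y}$ satisfies

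$$\|\mathbf g\times\mathbf z\|=\cos q_5\ge\cos Y_5,\qquad \mathbf R\mathbf n=\frac{\mathbf g\times\mathbf z}{\|\mathbf g\times\mathbf z\|}\times\mathbf g.$$

The same relations hold at the goal. Since $\|\mathbf g-\mathbf g^*\|\le\varphi_n$ and $\|\mathbf z-\mathbf z^*\|\le C\|\Delta\mathbf p\|$, we get $\|\mathbf R\mathbf n-\mathbf R^*\mathbf n^*\|\le CF$. Equations (11) and (22) then give

$$\|\mathbf P-\mathbf R^\top\Delta\mathbf p\|+\|\hat{\mathbf v}_{1:3}-\mathbf R^\top\Delta\mathbf p\|\le C\ell F. \tag{23}$$

Hence Lemma 2 applies with $d=C\alpha\ell F$.

The controller models the contributions of joints 4–6 exactly. In link 4 axes, the true angular velocity of the end effector therefore differs from $-\alpha\boldsymbol\Omega$ by at most $C\alpha\|\hat{\mathbf v}_{1:2}\|$. Lemma 3, applied to $\mathbf R_n$, and (23) give

$$\dot\varphi_n\le-\alpha\varphi_n+C\big(\alpha\|\Delta\mathbf p\|+\alpha\ell F\big).$$

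By Lemma 2 and (18), $F$ satisfies the hypothesis of (20) with $K=C\alpha\ell$. Choose $c$ so small that $\ell\le c\cos\tau$ implies $K\le\nu/2$ and makes the right side of (23) at most $F/2$. Then $F$ decays at rate $\nu/2$ and is comparable to $\|\mathbf v_n\|$.

*Part (b).* The controller is $\mathbf u=-\alpha\hat{\mathbf J}^{-1}\mathbf v_n$, where $\hat{\mathbf J}=\big[[\mathbf{Ad}]\tilde{\mathbf D}\tilde{\mathbf Q}\tilde{\mathbf W},\ \mathbf J_{\rm w}\big]$. Its linearization at the goal is $-\alpha\hat{\mathbf J}^{-1}\mathbf J$, where $\mathbf J$ is the true Jacobian. Columns 3–6 of $\hat{\mathbf J}$ and $\mathbf J$ agree, so

$$\hat{\mathbf J}^{-1}\mathbf J=\begin{bmatrix}\mathbf B&\mathbf 0\\ *&\mathbf I_4\end{bmatrix}.$$

A true twist satisfies (22) with $q_3$ in place of $\tilde q_3$ and $\mathbf{QWS}\dot{\mathbf q}_{1:4}$ in place of $\hat{\mathbf v}$. The right side of (22) does not involve the insertion. Equating the two left sides gives

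$$\mathbf B=\tilde{\mathbf W}_2^{-1}\tilde{\mathbf Q}_2^\top\operatorname{diag}(\gamma,1)\,\mathbf Q_2\mathbf W_2.$$

Thus $\det\mathbf B=\rho^2k\gamma>0$, and

$$\begin{aligned}\operatorname{tr}\mathbf B&=\rho\big[(k\gamma+1)\sin q_4\sin\tilde q_4+(k+\gamma)\cos q_4\cos\tilde q_4\big]\\&=\tfrac\rho2\big[(k+1)(\gamma+1)\cos e_4-(k-1)(\gamma-1)\cos(q_4+\tilde q_4)\big].\end{aligned}$$

An equilibrium of a smooth system is locally exponentially stable exactly when its linearization is Hurwitz. Here this means $\operatorname{tr}\mathbf B>0$, which is (13).

Finally, $|k-1|/(k+1)\le\cos\tau_0$. The ratio $\gamma$ lies between $1$ and $\tilde q_3/q_3$, so $|\gamma-1|/(\gamma+1)\le(r_+-r_-)/(r_++r_-)$. This gives the sufficient condition. ∎

### E. Explanation of Assumptions

**Assumption A:** This is the kinematic model of [1] with the drift $\dot{\mathbf e}$ retained. The law (4) can be discontinuous only at $\varphi=\pi$. Our estimates hold for every absolutely continuous solution, whichever sign of $\Delta\mathbf w$ is used there.

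**Assumption B:** The analysis in [1] also requires $\mathbf q$ and $\tilde{\mathbf q}$ to stay within the joint limits. For constant errors, the condition on a fixed goal is necessary for such a motion to converge.

For constant errors, a fixed goal and $\cos e_4>0$, the assumption can be certified from the initial state. Let $[l_2,h_2]$ be the interval on which both the true and read pitch satisfy (3). If $H(0)$ is below the values of $H$ at $(x,y)=(0,l_2)$ and $(0,h_2)$, then (6) and (7) keep the pitch inside this interval. Let $\theta_0$ bound $\theta$ on the sublevel set $\{H\le H(0)\}$. By (15), the insertion stays between $\min\{q_3(0),q_3^*\cos\theta_0\}$ and $\max\{q_3(0),q_3^*\}$. If these two values and their readings satisfy (3), Assumption B holds throughout the motion.
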